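# Collateral Tranches and the Limits of Safe Reuse under Correlated Slashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing collateral is safe only if it still makes misbehavior unprofitable. We study how much collateral this takes when misbehavior can go undetected, honest operators can be slashed, and slash events are correlated. A risk-neutral operator chooses a set of positions on which to deviate before observing any shock. Its gains are additive or supermodular, and the designer knows the joint law of slashing.

For Gaussian latent-factor models with honest slash probabilities at most $1/2$, we determine the minimum collateral over all slashing rules up to a factor that is independent of the number of positions, the number of factors, and the correlations. The benchmark is the largest ratio of the gain from deviating on a set of positions to the probability that one of them is then slashed. Suppose each deviation raises a latent threshold by at least $\delta$ and is slashed with probability at least $\Phi(-\tau)$. Then the benchmark is necessary, and $5+(2\tau+4)/\delta$ times the benchmark is sufficient. It suffices to divide capital into tranches, each forfeited when any position it backs is slashed. No slashing rule improves the worst-case order of this factor. For fixed $\delta$ and $\tau\to\infty$, the optimal factor is $(1+o(1))\tau/\delta$.

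For a broad class of non-Gaussian laws we obtain a product of two logarithms, which is tight among monotone rules. We also show that architecture can matter by a linear factor. In a one-factor instance with $m$ positions, two tranches need three units of collateral, while a single pool with additive claims needs more than $m-2$ under every choice of exposures.

## 1 Introduction

Stake secures a decentralized service because an operator who misbehaves expects to lose some of it. Restaking asks one stock of capital to provide this incentive for many services. The practical question is how far that can be pushed.

Zhang, Cho, and Marmolejo-Cossío (2026) describe a range of architectures between *unique stake*, which partitions capital among positions, and *full reuse*, which pledges all capital to every position. They show how architecture and correlated faults determine the variance of slash claims. Their slash probabilities are exogenous, and they leave operator effort and endogenous attacks as extensions. Their model therefore measures the risk of an architecture but does not say whether it deters misbehavior. We take up that question in their latent-factor model and beyond it.

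Consider three positions. Deviating on any one saves a unit of cost and is detected with probability $1/3$. Unique stake needs nine units of collateral. If the three detection events coincide, a shared pool also needs nine. If they are mutually exclusive, a shared pool needs only three. Reuse saves capital when different deviations are caught in different states.

Now suppose honest operators are sometimes slashed as well. A pool that has already been lost to an operational fault cannot punish anything else. Common shocks can thus remove collateral in exactly the states where a deviation would be detected. An architecture must share collateral widely enough to save capital and narrowly enough to keep it available.

**Approach and results.** Let $g(S)$ be the gain from deviating on a set $S$ of positions, and let $f(S)$ be the probability that some position in $S$ is then slashed. We assume a risk-neutral operator who acts once, before the shocks, with additive or supermodular gains. The designer knows the slash law. Every slashing rule needs collateral at least
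$$
W^0=\max_{S\ne\varnothing}\frac{g(S)}{f(S)}.
$$

Let $W^\star$ be the minimum collateral over all rules, and let $W^{\mathrm{tr}}$ be the minimum over tranche architectures. Our main theorem concerns Gaussian latent-factor models in which honest slash probabilities are at most $1/2$, each deviation raises a threshold by at least $\delta$, and each deviation is slashed with probability at least $\Phi(-\tau)$. It states that
$$
W^0\le W^\star\le W^{\mathrm{tr}}\le\Bigl(5+\frac{2\tau+4}{\delta}\Bigr)W^0. \tag{1.1}
$$
Positions may be heterogeneous, correlations may have either sign, and factors may enter through any $1$-Lipschitz function. In the linear model, if deviating at least doubles each slash probability, the factor is $O(\log(e/q_{\min}))$. Here $q_{\min}$ is the smallest slash probability of a deviating position.

**Contributions.** First, we prove (1.1) and a lower bound of the same order against all slashing rules, with matching leading constants for fixed $\delta$. Second, we treat arbitrary laws under which honesty removes an expected fraction $\gamma$ of the slash events in every set of positions. With $m$ positions the factor becomes $O(\gamma^{-1}\log(2m)\log(2/q_{\min}))$, which is tight for monotone rules when $\gamma\le1/2$. Third, we show that a single pool can lose a factor $\Omega(m)$, and so can any rule chosen from marginal probabilities alone. Fourth, for additive gains we show that $m$ tranches suffice, and we give a construction that uses joint slash probabilities.

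Section 2 reviews related work and Section 3 gives the model. Section 4 proves the main theorem, and Section 5 treats general dependence. Section 6 turns to protocol design, and Section 7 discusses scope.

## 2 Protocol Context and Related Work

### 2.1 Restaking security and operational faults

The EigenLayer whitepaper (EigenLayer Team, 2023) gives a sufficient collateral condition for deterring coalitions. Durvasula and Roughgarden (2025) bound cascades of attacks after a loss of stake, and Chitra and Pai (2024) add rewards. Bar-Zur and Eyal (2025) introduce elastic restaking, in which additive claims are capped by a validator's stake, and allow Byzantine services. In these models attackers are slashed with certainty. Shang, Yu, and Chen (2026) study random audits of one service in a repeated game. We combine uncertain detection with the correlated operational faults of Zhang et al. (2026), and we optimize over the slashing rule.

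### 2.2 Cross-pledging and multitask contracts

The idea that pooling tasks relaxes incentive constraints goes back to Diamond (1984) and Laux (2001); see Tirole (2006, Chapter 4). A single tranche is the penalty version of their contracts that reward only joint success. Bond and Gomes (2009) analyze multitask contracts with bounded payments. Gottardi, Maurin, and Monnet (2025) show that joint financing can let a risky project weaken incentives on a safer one. A related effect drives our Theorem 6.1.

Closest in objective, Saig, Talgam-Cohen, and Tolkowsky (2026) study the smallest budget that induces effort on every task, and bound it using independence across tasks. We claim no improvement for independent tasks. To our knowledge, (1.1) is the first such guarantee that is uniform over the number of tasks and their Gaussian dependence structure.

### 2.3 Submodularity and isoperimetry

Our reduction to nested deviations uses the greedy inequality for submodular functions (Edmonds, 1970; Lovász, 1983). The constraints defining $W^0$ resemble the feasibility conditions of Border (1991). The bound is dimension-free because of Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975). For connections between isoperimetry and the influence of coordinates, see Keller, Mossel, and Sen (2012).

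## 3 Model

### 3.1 Deviations and correlated slash events

An operator serves positions $[m]=\{1,\ldots,m\}$. Nature draws two sets $F\subseteq D\subseteq[m]$. Positions in $F$ are slashed even under honest operation. Positions in $D\setminus F$ are slashed only if the operator deviates on them. The operator chooses $S\subseteq[m]$ without observing $(F,D)$, and the protocol observes only
$$
F^S=F\cup(D\cap S).
$$
Write $p_j=\mathbb P(j\in F)$ and $q_j=\mathbb P(j\in D)$, and assume $q_{\min}=\min_jq_j>0$. For $R\subseteq[m]$, let
$$
f(R)=\mathbb P(D\cap R\ne\varnothing),\qquad h(R)=\mathbb P(F\cap R\ne\varnothing).
$$

Deviating on $S$ yields a gain $g(S)\ge0$, with $g(\varnothing)=0$. Throughout, $g$ is supermodular:
$$
g(A\cup B)+g(A\cap B)\ge g(A)+g(B).
$$
This covers additive gains $g(S)=\sum_{j\in S}g_j$ and also attacks that complement one another.

In a *latent-factor model*, $\xi$ is a standard Gaussian vector of any finite dimension, each $Y_j$ is a $1$-Lipschitz function of $\xi$, and
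$$
F=\{j:Y_j\le\theta_j\},\qquad D=\{j:Y_j\le\theta_j+\delta_j\}. \tag{3.1}
$$
The *linear* model takes $Y_j=\beta_j^{\mathsf T}Z+\sqrt{1-\lVert\beta_j\rVert_2^2}\,\varepsilon_j$, where $\xi=(Z,\varepsilon)$ and $\lVert\beta_j\rVert_2\le1$. This is the model of Zhang et al., with the operator now choosing between the marginals $p_j$ and $q_j$. A nonlinear example takes $Y_j$ to be a minimum of factors, so that a position fails when any of its dependencies fails.

Let $\Phi$ and $\phi$ denote the standard normal distribution function and density. For $\tau\ge0$ and $\delta>0$, a *$(\tau,\delta)$-instance* is a latent-factor model in which
$$
\delta_j\ge\delta,\qquad p_j\le\tfrac12,\qquad q_j\ge\Phi(-\tau)\qquad\text{for every }j.
$$
The last condition always holds with $\tau=\sqrt{2\ln(1/q_{\min})}$.

### 3.2 Slashing rules and architectures

A *slashing rule with collateral $W$* is any function $\sigma:2^{[m]}\to[0,W]$ of the observed slash set. The operator is risk neutral, so randomized rules add nothing. The rule *deters* if
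$$
d_\sigma(S):=\mathbb E[\sigma(F^S)-\sigma(F)]\ge g(S)\qquad\text{for every }S. \tag{3.2}
$$
Let $W^\star$ be the least collateral of a deterring rule. A rule is *monotone* if an additional slash event never lowers the penalty.

A *tranche architecture* $a=(a_R)_{R\subseteq[m]}$ sets aside capital $a_R\ge0$ to back the positions in $R$. That capital is forfeited if any of them is slashed:
$$
\sigma_a(A)=\sum_Ra_R\,\mathbf 1\{A\cap R\ne\varnothing\}.
$$
Its collateral is $|a|=\sum_Ra_R$. Let $W^{\mathrm{tr}}$ be the least collateral of a deterring architecture, and write $d_a$ for $d_{\sigma_a}$. A tranche corresponds to a binary row in the operator map of Zhang et al., with full slashing and with each unit of capital lost at most once.

Full reuse is the single tranche $R=[m]$. Unique stake uses only singleton tranches. For additive gains and $q_j>p_j$, it requires
$$
W^U=\sum_j\frac{g_j}{q_j-p_j}.
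$$
We call $\kappa^\star=W^U/W^\star$ the *safe reuse multiplier*.

### 3.3 The fault-free benchmark

**Proposition 3.1 (Necessary collateral).** *Every instance satisfies $W^0\le W^\star\le W^{\mathrm{tr}}$. If $F=\varnothing$ almost surely, the three quantities are equal.*

*Proof.* The sets $F^S$ and $F$ agree unless $D\cap S\ne\varnothing$. A rule with collateral $W$ therefore has $d_\sigma(S)\le Wf(S)$, which gives the first inequality. The second holds because architectures are rules. If $F=\varnothing$, the single tranche $[m]$ with capital $W^0$ has $d_a(S)=W^0f(S)\ge g(S)$. ∎

The ratio $W^\star/W^0$ is thus the collateral cost of operational faults.

## 4 Collateral Architecture and Deterrence

The argument has three parts. We reduce the $2^m$ deviations to nested ones, bound how often honest faults consume a tranche, and then build an architecture for each nested family.

### 4.1 Reduction to nested deviations

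One unit of capital in tranche $R$ contributes
$$
u_R(S)=\mathbb P(F\cap R=\varnothing,\ D\cap S\cap R\ne\varnothing)\ \ge\ f(S\cap R)-h(R) \tag{4.1}
$$
to $d_a(S)$. For each realization of $(F,D)$, the indicator of this event is nondecreasing and submodular in $S$. Hence $d_a=\sum_Ra_Ru_R$ is nondecreasing and submodular, with $d_a(\varnothing)=0$.

Given an ordering of the positions, the *prefix* $A_k$ consists of the first $k$ positions, and $A_0=\varnothing$. An architecture *covers* the ordering if $d_a(A_k)\ge f(A_k)$ for every $k$.

**Lemma 4.1 (Nested deviations suffice).** *If every ordering is covered by some architecture with collateral at most $\Lambda$, then $W^{\mathrm{tr}}\le\Lambda W^0$.*

*Proof.* Consider the zero-sum game in which the designer chooses $a\ge0$ with $|a|\le\Lambda W^0$, the operator chooses a distribution of $S$, and the designer receives $\mathbb E[d_a(S)-g(S)]$. By the minimax theorem, it suffices to find a reply with nonnegative payoff to each distribution.

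Fix a distribution and let $y_j=\mathbb P(j\in S)$. Relabel the positions so that $y_1\ge\cdots\ge y_m$, and put $y_{m+1}=0$. Let $a$ be $W^0$ times an architecture covering this ordering. The function $\psi=d_a-g$ is submodular, vanishes at $\varnothing$, and satisfies $\psi(A_k)\ge W^0f(A_k)-g(A_k)\ge0$. By submodularity,
$$
\psi(S)=\sum_{k\in S}\bigl[\psi(S\cap A_k)-\psi(S\cap A_{k-1})\bigr]\ge\sum_{k\in S}\bigl[\psi(A_k)-\psi(A_{k-1})\bigr]. \tag{4.2}
$$
Taking expectations and summing by parts gives
$$
\mathbb E\psi(S)\ge\sum_k(y_k-y_{k+1})\psi(A_k)\ge0.\qquad∎
$$

### 4.2 Honest faults within a tranche

We use the Gaussian isoperimetric inequality in the following form. If a closed set has standard Gaussian measure $\Phi(z)$, its closed Euclidean $\delta$-neighborhood has measure at least $\Phi(z+\delta)$.

**Lemma 4.2 (Separation).** *In a latent-factor model with every $\delta_j\ge\delta$, each nonempty $R$ satisfies*
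$$
h(R)\le\Phi\bigl(\Phi^{-1}(f(R))-\delta\bigr). \tag{4.3}
$$

*Proof.* The claim is immediate if $h(R)=0$ or $f(R)=1$. Otherwise, let $E=\{\xi:Y_j(\xi)\le\theta_j\text{ for some }j\in R\}$. This set is closed and has measure $h(R)$. By the Lipschitz condition, each point within distance $\delta$ of $E$ has $Y_j\le\theta_j+\delta$ for some $j\in R$. Isoperimetry gives $f(R)\ge\Phi(\Phi^{-1}(h(R))+\delta)$. ∎

On the Gaussian quantile scale, honesty and deviation on all of $R$ remain at least $\delta$ apart, however many positions $R$ contains.

### 4.3 The collateral needed for deterrence

**Theorem 4.3 (Safe reuse under latent factors).** *Let $\tau\ge0$ and $\delta>0$.*

1. *Every $(\tau,\delta)$-instance with supermodular gains satisfies*
$$
W^0\le W^\star\le W^{\mathrm{tr}}\le\Lambda W^0,\qquad\Lambda=5+\frac{2\tau+4}{\delta}.
$$
2. *For fixed $\delta$ and $\tau\to\infty$, the factor $\Lambda$ can be replaced by $\tau/\delta+O_\delta(\sqrt\tau\log\tau)$.*
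3. *Some linear one-factor $(\tau,\delta)$-instance with additive gains has*
$$
\frac{W^\star}{W^0}\ge\max\Bigl\{\Bigl\lfloor\frac\tau\delta\Bigr\rfloor+1,\ \frac1\delta\Bigr\}.
$$

*Consequently, the worst-case values of $W^\star/W^0$ and $W^{\mathrm{tr}}/W^0$ over $(\tau,\delta)$-instances are both $\Theta(1+(1+\tau)/\delta)$. For fixed $\delta$, both are $(1+o(1))\tau/\delta$.*

One tranche will handle all prefixes that are likely to be slashed. The remaining prefixes are handled by tranches spaced along the Gaussian quantile scale, whose contributions telescope. A finer spacing gives the leading constant, and a ladder of thresholds gives the lower bound.

*Proof.* Put
$$
w(z)=\Phi(z)-\Phi(z-\delta),\qquad c=-\Phi^{-1}(1/3)\approx0.431,\qquad b=1+1/\delta.
$$
The function $w$ increases up to $\delta/2$ and is symmetric about $\delta/2$. Thus $w(z)\ge w(-c)$ on $[-c,\delta+c]$.

The ratio $\phi/\Phi$ is decreasing and equals $3\phi(c)>1$ at $-c$. Hence $\Phi(z-\delta)\le e^{-\delta}\Phi(z)$ for $z\le-c$. Since $1-e^{-\delta}\ge1/b$, we obtain
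$$
b\,w(z)\ge\Phi(z)\qquad(z\le-c). \tag{4.4}
$$

By Lemma 4.1, the upper bounds require only that we cover an arbitrary ordering. Label the positions in that order and set $z_k=\Phi^{-1}(f(A_k))$, so that $-\tau\le z_1\le\cdots\le z_m$. Call $A_k$ *high* if $f(A_k)\ge1/3$ and *low* otherwise. Every tranche contributes nonnegatively to every deviation, so we may cover the two kinds separately.

*Step 1: high prefixes.* Suppose there is a high prefix, and let $A_k$ be the first. We find $R\subseteq A_k$ with $f(R)-h(R)\ge w(-c)$.

If $q_k\le1/3$, then $f(A_k)\le f(A_{k-1})+q_k<2/3$. Thus $z_k\in[-c,c]$, and $R=A_k$ works by (4.3).

If $q_k>1/3$, take $R=\{k\}$. When $\Phi^{-1}(q_k)\le\delta+c$, inequality (4.3) again applies. Otherwise $p_k\le1/2$ gives
$$
q_k-p_k\ge\Phi(\delta+c)-\Phi(c)=w(-c).
$$

Put capital $3b$ in tranche $R$. By (4.1) and (4.4), it contributes at least $3b\,w(-c)\ge1$ to every high prefix.

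*Step 2: low prefixes.* Suppose $A_1$ is low, since otherwise nothing remains. Let $\zeta_i=-c-i\delta$, and let $N\ge1$ be the least integer with $\zeta_N<z_1$. Then $N\le1+\tau/\delta$. Add the following capital.

- For $0\le i<N$, put one unit on $L_i$, the last low prefix $A_l$ with $z_l\le\zeta_i$.
- For $1\le i<N$, put one unit on $U_i$, the first low prefix $A_l$ with $z_l>\zeta_i$, if there is one.
- Put $b$ units on $A_1$.

Fix a low prefix $A_k$, and choose $0\le i<N$ with $\zeta_{i+1}<z_k\le\zeta_i$. Since $L_i\supseteq A_k$, inequalities (4.1) and (4.3) give
$$
u_{L_i}(A_k)\ge\Phi(z_k)-\Phi(\zeta_{i+1}).
$$
For $i<t<N$, the prefix $U_t$ exists and is contained in $A_k$. Its quantile lies in $(\zeta_t,-c)$, where $w$ is increasing. Therefore
$$
u_{U_t}(A_k)\ge w(\zeta_t)=\Phi(\zeta_t)-\Phi(\zeta_{t+1}).
$$
By (4.4), the $b$ units on $A_1$ contribute at least $b\,w(z_1)\ge\Phi(z_1)>\Phi(\zeta_N)$. These contributions sum to at least $\Phi(z_k)=f(A_k)$.

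Steps 1 and 2 use at most $4b+2N-1\le\Lambda$ units in total. Together with Proposition 3.1, this proves part 1.

*Step 3: the leading constant.* Keep Step 1 and replace Step 2 as follows. Take $0<s\le\delta/2$ and set $\zeta_i'=-c-i(\delta-s)$. For each integer $0\le i\le\tau/(\delta-s)$, let $L_i'$ be the last low prefix with quantile at most $\zeta_i'$, if there is one. Give it capital $1+1/(s|\zeta_i'|)$.

Every low prefix $A_k$ has $\zeta_{i+1}'<z_k\le\zeta_i'$ for one of these indices. Then $L_i'\supseteq A_k$. Using $\phi(z)/\Phi(z)\ge|z|$ for $z<0$, we get
$$
h(L_i')\le\Phi(\zeta_i'-\delta)\le\Phi(z_k-s)\le e^{-s|\zeta_i'|}\Phi(z_k).
$$
Since $(1+1/x)(1-e^{-x})\ge1$ for $x>0$, this tranche alone contributes at least $f(A_k)$. The total capital is at most
$$
3b+1+\frac{\tau}{\delta-s}+O_\delta\Bigl(\frac{\log\tau}{s}\Bigr).
$$
Taking $s=\tau^{-1/2}$ proves part 2.

*Step 4: the lower bound.* Take $K$ positions with $Y_j=Z$, $\theta_j=-j\delta$, $\delta_j=\delta$, and $g_j=q_j-p_j$. This is a $(\tau,\delta)$-instance whenever $K\le1+\tau/\delta$. The events $\{j\in D\setminus F\}$ are disjoint, so $g(S)\le f(S)$ and $W^0\le1$.

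On the event $\{j\in D\setminus F\}$ we have $F=[j-1]$. Deviating on $j$ alone changes this set to $[j]$, and it changes nothing outside that event. Condition (3.2) therefore forces $\sigma([j])-\sigma([j-1])\ge1$ for every $j$. Summing gives $W^\star\ge K$.

The choice $K=\lfloor\tau/\delta\rfloor+1$ yields the first bound in part 3. For $K=1$, we have $W^0=2(\Phi(0)-\Phi(-\delta))\le\delta$, which yields the second. ∎

**Reading the bound.** The number of positions and their dependence enter only through $W^0$. The remaining factor counts how many shifts of size $\delta$ separate ordinary states from the rarest states in which a deviation must be punished. Step 4 shows that each such shift can require fresh collateral.

**Corollary 4.4 (Deviation doubles slash risk).** *In the linear model with supermodular gains and $q_j\ge2p_j$ for every $j$,*
$$
W^{\mathrm{tr}}\le\bigl[5+3(\tau+2)^2\bigr]W^0=O\bigl(\log(e/q_{\min})\bigr)W^0,\qquad\tau=\sqrt{2\ln(1/q_{\min})}.
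$$

*Proof.* Each $Y_j$ is standard normal, and $p_j\le1/2$. The Mills-ratio bound $\phi(z)/\Phi(z)\le1+\max\{0,-z\}$ shows that $\ln\Phi$ has slope at most $\tau+2$ on $[-\tau-1,\infty)$. If $\delta_j\le1$, it follows that $\ln2\le\ln(q_j/p_j)\le(\tau+2)\delta_j$. In all cases, then, $\delta_j\ge(\ln2)/(\tau+2)$. Apply Theorem 4.3. ∎

### 4.4 Symmetric benchmark

**Corollary 4.5 (Safe reuse multiplier).** *Let $Y_j=\sqrt r\,Z+\sqrt{1-r}\,\varepsilon_j$ with $0<r<1$. Suppose $q_j=q$, $p_j=q/2$, and gains are additive, equal, and positive. Then, for an absolute constant $C$,*
$$
\frac{f([m])}{Cq\log(e/q)}\le\kappa^\star\le\frac{2f([m])}{q}.
$$
*Moreover, $f([m])\ge0.3$ whenever $m\ge1/\Phi\bigl(\Phi^{-1}(q)/\sqrt{1-r}\bigr)$.*

*Proof.* By symmetry and submodularity, $f(S)$ is a concave function of $|S|$. The maximum defining $W^0$ is thus attained at $[m]$, and $W^U/W^0=2f([m])/q$. Proposition 3.1 and Corollary 4.4 give the two bounds.

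For the last claim, condition on any value $Z\le0$. Positions then enter $D$ independently, each with probability at least $1/m$. Hence $f([m])\ge(1-e^{-1})/2>0.3$. ∎

Let $\rho$ be the pairwise correlation of the events $\{j\in D\}$. The second-moment inequality $\mathbb P(|D|>0)\ge(\mathbb E|D|)^2/\mathbb E|D|^2$ gives
$$
\frac{f([m])}{q}\ge\frac1{q+(1-q)\bigl[\rho+(1-\rho)/m\bigr]}.
$$
The bracket is the variance factor of Zhang et al. for equal exposure. This estimate can be very conservative. For fixed $r$ and $q\to0$, the bivariate normal tail gives $\rho=q^{(1-r)/(1+r)+o(1)}$ (Ledford and Tawn, 1996). The estimate therefore never exceeds $q^{-(1-r)/(1+r)+o(1)}$, whereas $\kappa^\star=q^{-1+o(1)}$ once $m$ meets the condition in Corollary 4.5. Safe reuse can exceed the reciprocal of the variance floor by a power of $1/q$.

## 5 Dependence Beyond Gaussian Factors

Call a law of $(F,D)$ *$\gamma$-responsive*, for $0<\gamma\le1$, if every $A\subseteq[m]$ satisfies
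$$
\mathbb E\Bigl[\frac{|(D\setminus F)\cap A|}{|D\cap A|}\Bigr]\ge\gamma f(A),
$$
where $0/0=0$. For example, $D$ may have any law at all, provided that conditionally on $D$ each of its members lies in $F$ with probability at most $1-\gamma$. Write $H_n=\sum_{k=1}^n1/k$, with $H_0=0$.

**Theorem 5.1 (General dependence).** *For every $\gamma$-responsive law and supermodular gain,*
$$
W^{\mathrm{tr}}\le\Lambda'W^0,\qquad\Lambda'=\frac{2H_m}{\gamma}\Bigl(1+\Bigl\lfloor\log_2\frac1{q_{\min}}\Bigr\rfloor\Bigr).
$$
*Conversely, there is an absolute constant $c_0>0$ with the following property. For each $\gamma\in(0,1/2]$, there are $\gamma$-responsive instances with positive additive gains, with $m\to\infty$ and $q_{\min}\to0$, in which every monotone deterring rule needs collateral at least $c_0\Lambda'W^0$.*

*Proof.* *Step 1: the harmonic architecture.* Given a set $A$ of size $n$, put capital
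$$
\frac1{k\binom nk}=\int_0^1t^{k-1}(1-t)^{n-k}\,dt
$$
on each $k$-element subset of $A$, for $1\le k\le n$. The total is $H_n$. If $\ell$ positions of $A$ are slashed, the penalty is
$$
\int_0^1\frac{1-(1-t)^\ell}{t}\,dt=H_\ell.
$$
For integers $0\le\ell'\le\ell$ with $\ell\ge1$, we have $H_\ell-H_{\ell'}\ge(\ell-\ell')/\ell$. Responsiveness thus gives $d_a(S)\ge\gamma f(A)$ for every $S\supseteq A$.

Now fix an ordering. Group its prefixes by the interval $(2^{-i},2^{1-i}]$ that contains $f(A_k)$. There are at most $1+\lfloor\log_2(1/q_{\min})\rfloor$ groups. Place $2/\gamma$ times the harmonic architecture on the first prefix of each group. This covers the ordering, and Lemma 4.1 gives the upper bound.

*Step 2: a hard instance.* Let $\epsilon=1-\gamma$, let $T$ be a large integer, and set $n=\lceil\epsilon^{-T}\rceil$. There are $T$ blocks $B_0,\ldots,B_{T-1}$ of $n$ positions each. Every position in $B_i$ has gain $4^{-i}/n$.

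Draw $X\in(0,1]$ with $\mathbb P(X\le x)=x^2$. Block $i$ is in *phase* $s\in\{1,\ldots,T\}$ when
$$
2^{-i}(s-1)/T<X\le2^{-i}s/T.
$$
Given $X$, positions enter $D$ independently. A position of $B_i$ enters with probability $\epsilon^{s-1}$ in phase $s$, and with probability zero if $X>2^{-i}$. Each member of $D$ then enters $F$ independently with probability $\epsilon$. This law is $\gamma$-responsive.

The events $\{2^{-i-1}<X\le2^{-i}\}$ are disjoint and have probabilities $\frac34 4^{-i}$. On the $i$th event, each position of $B_i$ enters $D$ with probability at least $1/n$. Hence
$$
f(S)\ge\sum_i\tfrac34 4^{-i}(1-e^{-1})\frac{|S\cap B_i|}{n}\ge\frac{g(S)}3,
$$
so $W^0\le3$.

*Step 3: the cost of deterring one block.* Let $\sigma$ be a monotone deterring rule with collateral $W$, and put $\Psi(x)=\mathbb E[\sigma(F)\mid X=x]$. This is a nonincreasing, left-continuous step function. Its jumps $J_y=\Psi(y)-\Psi(y+)$ sum to at most $W$.

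Fix $i$, write $x_s=2^{-i}s/T$, and consider the deviation $B_i$. In phase $s\ge2$, its slash indicators are independent given $X$. Their probabilities are at most the honest probabilities at $X=x_{s-1}$. By monotonicity, the expected additional penalty is at most $\Psi(x_{s-1})-\Psi(x_s)$.

Phase $s$ has probability at most $2^{1-i}x_s/T$, and phase 1 has probability $4^{-i}/T^2$. Dividing (3.2) by $g(B_i)=4^{-i}$ gives
$$
1\le\frac W{T^2}+\frac2T\sum_{s=2}^T2^ix_s\bigl[\Psi(x_{s-1})-\Psi(x_s)\bigr]\le\frac W{T^2}+\frac4T\sum_{y<2^{-i}}2^iy\,J_y.
$$
The second inequality uses $x_s\le2y$ for $y\in[x_{s-1},x_s)$ and $s\ge2$.

*Step 4: summing over blocks.* For each $y$, we have $\sum_{i:\,2^iy<1}2^iy\le2$. Summing the last display over $i$ gives $T\le W/T+8W/T$. Thus $W\ge T^2/9\ge T^2W^0/27$.

Phase 1 shows that $q_{\min}\ge4^{-T}T^{-2}\ge16^{-T}$, and the last block shows that $q_{\min}\le4^{1-T}$. Also $\ln m\le\ln(2T)+2\gamma T$, so $H_m\le3\gamma T$ for large $T$. Therefore $\Lambda'\le30T^2$, and $c_0=1/810$ works. ∎

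In these instances $\log(1/q_{\min})=O(T)$, while monotone rules need $\Omega(T^2)W^0$. With $\gamma=1/2$ they also have $q_j=2p_j$. Corollary 4.4 therefore fails without an assumption on the dependence structure.

## 6 Protocol Design

### 6.1 Single pools and reuse caps

A *pooled rule* has the form $\sigma(A)=\min\{W,v(A)\}$, where $v\ge0$ is superadditive: $v(A\cup B)\ge v(A)+v(B)$ for disjoint $A$ and $B$. Such a $v$ is nondecreasing and vanishes at $\varnothing$.

Additive $v$ describes one pool that pays gross claims until it is exhausted. This includes unique stake, full reuse, elastic restaking, and every exposure vector under every reuse cap. Superadditive $v$ also allows deductibles and penalties that grow convexly with the number of simultaneous faults.

**Theorem 6.1 (A single pool can lose a linear factor).** *For all sufficiently large $m$, there is a linear one-factor instance with additive gains and $q_j=2p_j$ in which $W^U=m$, two tranches with total collateral $3$ deter, and every deterring pooled rule has $W>m-2$.*

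*Proof.* Let $n=m-1$ and $t=\sqrt{24\ln n}$. Index the positions by $\{0\}\cup A$, where $|A|=n$. Set
$$
Y_0=Z,\quad q_0=\Phi(-3t),\qquad Y_j=\frac{Z+\varepsilon_j}{\sqrt2},\quad q_j=\Phi(-t)\quad(j\in A).
$$
For every position let $p_j=g_j=q_j/2$, so that $W^U=m$. Let $E_j=\{j\in D\setminus F\}$, an event of probability $g_j$.

For distinct $j,k\in A$, the sum $Y_j+Y_k$ has variance $3$. Hence $\mathbb P(j,k\in D)\le e^{-2t^2/3}=n^{-16}$. Also $q_0\le n^{-108}$ and $q_j=n^{-12-o(1)}$. For large $n$, a union bound gives
$$
\mathbb P(D\ne\{j\}\mid E_j)\le n^{-2}\qquad(j\in A). \tag{6.1}
$$

On $E_0$ we have $Z\le-3t$. For large $t$, every $j\in A$ has $\theta_j\ge-t-1$, and $3t-\sqrt2(t+1)\ge t$. So on $E_0$, position $j$ lies in $F$ unless $\varepsilon_j>t$. Since $E_0$ depends only on $Z$,
$$
\mathbb P(A\not\subseteq F\mid E_0)\le n^{-11}. \tag{6.2}
$$

Put two units on $A$ and one unit on $\{0\}$. The events $E_j\cap\{D=\{j\}\}$ are disjoint, so (6.1) gives $2u_A(S)\ge g(S\cap A)$. The second tranche contributes $g_0$ when $0\in S$. This architecture deters.

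Suppose a pooled rule with $W\le n-1$ deters. The deviations on single positions require
$$
\mathbb E[\sigma(F\cup\{j\})-\sigma(F)\mid E_j]\ge1\qquad\text{for every }j.
$$
For $j\in A$, this and (6.1) imply $v(\{j\})\ge1-Wn^{-2}\ge1-1/n$. Superadditivity gives $v(A)\ge n-1\ge W$, so the pool is exhausted whenever $A\subseteq F$. By (6.2), the conditional expectation for $j=0$ is then at most $Wn^{-11}<1$, a contradiction. ∎

The positions in $A$ usually fail alone, so each needs a large claim. Position $0$ is tested only in a crisis, when those claims have already emptied the pool. A separate tranche keeps collateral available for that state.

### 6.2 Unknown dependence

Without honest faults, full reuse is optimal for every law. With honest faults, the designer needs information about dependence.

**Proposition 6.2 (Marginals are not enough).** *For every $m$, there are $m$ different $\frac12$-responsive laws with the same marginals and additive gains such that $W^U=m$ and each law has $W^{\mathrm{tr}}\le3$. Any one rule that deters under all of them needs collateral at least $m/4$.*

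*Proof.* Let $q=1/m$ and $g_j=q/2$. Under law $k$, draw $D$ from the following mutually exclusive cases.

- With probability $q$, it is $\{k\}$ together with a uniformly random subset of $[k-1]$.
- For each $j<k$, it is $\{j\}$ with probability $q/2$.
- For each $j>k$, it is $\{j\}$ with probability $q$.
- Otherwise it is empty.

Each member of $D$ enters $F$ independently with probability $1/2$. Every law has $q_j=q$ and $p_j=q/2$.

Under law $k$, each $j\ne k$ has $\mathbb P(D=\{j\},F=\varnothing)\ge q/4$. Two units on $[m]\setminus\{k\}$ and one unit on $\{k\}$ therefore deter.

Now let $\sigma$ deter under every law. Let $V_k$ contain each element of $[k]$ independently with probability $1/4$. Under law $k$ and conditionally on $k\in D\setminus F$, the set $F$ is distributed as $V_{k-1}$. Deterring the deviation $\{k\}$ requires $\mathbb E[\sigma(V_{k-1}\cup\{k\})-\sigma(V_{k-1})]\ge1$. Thus $\mathbb E\sigma(V_k)-\mathbb E\sigma(V_{k-1})\ge1/4$. Summing over $k$ proves the claim. ∎

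### 6.3 Constructing an architecture

**Proposition 6.3 (Few tranches and computation).** *Consider a $(\tau,\delta)$-instance with additive gains, and let $\Lambda=5+(2\tau+4)/\delta$.*

1. *The value $W^{\mathrm{tr}}$ is attained with at most $m$ tranches.*
2. *Given a positive $B\ge W^0$ and $0<\eta\le1/4$, a deterring architecture with collateral at most $\frac{1+\eta}{1-2\eta}\Lambda B$ can be found in $\lceil\Lambda m\eta^{-3}\ln(2m)\rceil$ rounds. Each round uses $O(m^2)$ exact evaluations of the probabilities $f(S)$ and $u_R(S)$.*

*Proof.* For a nondecreasing submodular $u$ with $u(\varnothing)=0$, let
$$
P(u)=\Bigl\{\pi\ge0:\sum_{j\in S}\pi_j\le u(S)\text{ for all }S\Bigr\}.
$$
These polymatroids satisfy $P(u+u')=P(u)+P(u')$ (Edmonds, 1970). An optimal architecture therefore gives $g=\sum_Ra_R\pi^R$ with $\pi^R\in P(u_R)$. Hold the vectors $\pi^R$ fixed and minimize $|a|$ over $a\ge0$ subject to these $m$ equations. Every feasible solution deters, and a basic optimal solution has at most $m$ nonzero entries.

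For part 2, rescale so that $B=1$. Set $c_j=g_j+\eta q_j/m$, so that $\sum_{j\in S}c_j\le(1+\eta)f(S)$. Given a probability vector $y$, order the positions by decreasing $y_j/c_j$. Cover this ordering by the architecture $a$ from Steps 1 and 2 of Theorem 4.3. Let $\pi_j$ be the increment of $d_a$ when $j$ is added to the preceding prefix. Applying (4.2) to $d_a$ gives $\pi\in P(d_a)$. Summation by parts and $\pi_j\le\Lambda q_j$ give
$$
\sum_jy_j\frac{\pi_j}{c_j}\ge\frac1{1+\eta},\qquad0\le\frac{\pi_j}{c_j}\le\omega:=\frac{\Lambda m}{\eta}.
$$

Update $y$ by multiplicative weights with costs $\pi_j/c_j$. Over $N$ rounds with costs in $[0,\omega]$, the average weighted cost is at most $1+\eta$ times the average cost of any coordinate, plus $\omega\ln m/(\eta N)$ (Arora, Hazan, and Kale, 2012, Theorem 2.1). For the stated number of rounds, the last term is at most $\eta$. The averages over rounds therefore satisfy $\bar\pi_j\ge\frac{1-2\eta}{1+\eta}g_j$ and $\bar\pi\in P(d_{\bar a})$. Scaling $\bar a$ by $\frac{1+\eta}{1-2\eta}$ gives a deterring architecture. ∎

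### 6.4 Coalitions of operators

Let operator $i$ hold a fixed voting share $s_{ij}$ in service $j$. The service is corrupted, for a profit $\Pi_j$, if operators with total share at least $\alpha_j>0$ deviate on it. Shocks may be correlated across operators. We assume that the law of each operator's slash set depends only on its own deviation.

**Corollary 6.4 (Network security with noisy slashing).** *Assign operator $i$ the additive gains $g_{ij}=s_{ij}\Pi_j/\alpha_j$. If each operator's rule deters these gains, then no coalition that chooses its deviations before the shocks has corruption profit exceeding its expected additional slashing. In particular, an operator facing a $(\tau,\delta)$-instance needs at most $5+(2\tau+4)/\delta$ times its own benchmark $W^0$.*

*Proof.* If operator $i$ deviates on $S_i$, total expected additional slashing is at least $\sum_i\sum_{j\in S_i}s_{ij}\Pi_j/\alpha_j$. Each corrupted service $j$ contributes at least $\Pi_j$ to this sum. The last claim follows from Theorem 4.3. ∎

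With perfect detection and no honest faults, operator $i$ needs exactly $\sum_js_{ij}\Pi_j/\alpha_j$ to deter these gains. When voting shares are stake shares, this is the sufficient condition of the EigenLayer whitepaper, whose accounting we have borrowed. Corollary 6.4 extends it to uncertain detection and correlated faults.

## 7 Implications, Scope, and Limitations

**Grouping matters for incentives.** A reuse cap limits the total size of the claims on a pool. Deterrence also depends on which claims can consume the same capital. Theorem 6.1 shows that adjusting exposures within one pool may recover almost none of the available savings.

**What a stress test should measure.** The relevant statistic for a set of positions is the probability that at least one is slashed when the operator deviates on all of them. Under our assumptions, these probabilities and the gains determine the required collateral up to the stated factors. Marginal probabilities do not suffice, and the estimate from variance can be loose by a polynomial factor.

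**What is tight.** The lower bounds in Theorems 4.3 and 5.1 concern the worst-case ratio to $W^0$. Tranches attain the optimal order of that ratio, but they need not be optimal in each instance. The lower bound in Theorem 5.1 covers only monotone rules. In small systems the explicit constants may exceed the savings over unique stake, and the linear program for $W^{\mathrm{tr}}$ should be solved directly.

**Scope.** The operator is risk neutral, makes one binary choice per position, and has no advance information about shocks. The designer knows the law of slashing under deviation as well as under honesty. We minimize locked collateral, so expected honest losses must be compensated separately through rewards. Deterrence does not guarantee full recovery for every harmed service. We also do not show that a reward market selects these architectures.

## 8 Conclusion

In Gaussian latent-factor models satisfying our assumptions, the collateral needed for deterrence is governed by the largest ratio of gain to slash probability. Operational faults increase it by a factor of at most $5+(2\tau+4)/\delta$, whatever the number of positions or their correlations. Tranches achieve this guarantee, and no slashing rule has a better worst-case order. Beyond Gaussian factors, responsive laws admit a guarantee with two logarithmic factors. In both settings the savings are obtained by choosing which commitments share each unit of capital.
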